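# Comparison-based algorithms with a bayesian prior: the rate ln(d)/(2d) of posterior sampling, its independence of conditioning, and its distance to optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm BREDA of Gelly, Ruette and Teytaud draws each new point from the posterior law of the optimum, given the ranking of the previous points. We consider an arbitrary log-concave prior, parametric or not, on smooth strongly convex fitnesses in dimension $d$. We prove that, almost surely, the log-distance to the optimum decreases asymptotically by at least $(\ln d-O(\ln\ln d))/(2d)$ per evaluation. This rate depends neither on the prior nor on the condition number, and it exceeds the order $1/d$ of usual evolution strategies by an unbounded factor. On the sphere function we prove that the rate is exact. For budgets between $\omega(d)$ and $d^{1+o(1)}$, BREDA is then asymptotically half as fast as the Bellman-optimal comparison-based algorithm.

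## 1 Introduction

An optimizer that only ranks the points it visits is unaffected by increasing transformations of the fitness, but it learns little from each evaluation. Gelly, Ruette and Teytaud [7, 8] proposed to make the most of this information through a bayesian prior. They described the optimal algorithm by Bellman's principle and, as it is hard to compute, replaced it by myopic rules. The best one in their experiments is BREDA, which is Thompson sampling [17] from ranks. They left open how fast such a rule converges, and how far it is from optimal over many iterations. This paper deals with both questions.

The following is known.

- Progress in log-distance is at most $O(1/d)$ per comparison. Per evaluation, rankings can do better on specially designed fitnesses [16]. Bounds for fully ranked populations are in [6].
- Several evolution strategies converge linearly [1]. The $(1+1)$-ES has a rate of order $1/d$ on the sphere [9], and its guaranteed rate on strongly convex functions is divided by the condition number [12]. Recent work on convex optimization with a comparison oracle [13, 15] counts pairwise comparisons.
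- A bayesian search from comparisons is shown to be consistent in [3]. Thompson sampling from numerical rewards is analyzed by information theory in [14, 4]. We borrow from [4] the idea of measuring information about a blurred version of the target.

We know of no published convergence rate for BREDA. We show (i) that its asymptotic rate is at least $(1-o(1))\ln(d)/(2d)$ per evaluation, for every log-concave prior on smooth strongly convex functions (section 2.3, theorem 3), (ii) that this is the exact rate on the sphere (section 3.1, theorem 4), and (iii) that on the sphere, for nearly linear budgets, optimal planning gains a factor two and no more (section 3.2).

The rate has a simple heuristic explanation. If the log-distance decreases by $r$ per evaluation, the values of the visited points have relative spacing about $r$. The value of a new posterior sample has relative uncertainty about $d^{-1/2}$, so its rank carries about $\ln(d^{-1/2}/r)$ nats. Sustaining the rate $r$ takes $rd$ nats per evaluation. Equating the two gives $r\approx\ln(d)/(2d)$.

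## 2 Convergence rates for posterior sampling from ranks

Sections 2.1 and 2.2 treat a class of processes that contains BREDA on the sphere. Section 2.3 reduces general priors to this class.

**Algorithm BREDA.** The fitness $f$ is drawn from the prior and has a unique minimizer $w$. Let $\mathcal F_t$ be generated by $x_1,\dots,x_t$ and the ranking of $f(x_1),\dots,f(x_t)$. For $t\ge1$:

- draw $x_t$, with fresh randomness, from the law of $w$ given $\mathcal F_{t-1}$;
- evaluate $x_t$ and insert it in the ranking.

The run is the same on $g\circ f$ for every increasing $g$. We assume exact sampling, which [7] approximates by a billiard, and we omit the random initial points used there.

**Notations:** $|u|$ is the Euclidean norm, $|u|_A^2=u^TAu$, and $L=\ln d$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $d_0$ is a large absolute constant. The differential entropy is $h$. For a law with mean $a$ and covariance $\Sigma$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, we put
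$$V=\operatorname{tr}\Sigma,\qquad \sigma^2=\operatorname{tr}\Sigma^2,\qquad \rho=\sigma/V\in[d^{-1/2},1].$$

A law is *log-concave* if it has a log-concave density on some affine subspace, possibly a point. This class is stable under affine maps, products, weak limits, and conditioning on convex sets of positive mass. We use three known facts.

- **(F1)** [11, lemma 5.5 and theorem 5.14] A log-concave density on $\mathbb R^j$ with identity covariance is at most $2^{8j}j^{j/2}$. For $j=1$ it is at most $1$, and it is at least $1/16$ within distance $1/9$ of the mean.
- **(F2)** [2] A log-concave vector satisfies $E|z|^4\le C(E|z|^2)^2$.
- **(F3)** [10, theorem 1.2] If $z$ is log-concave, centered, with identity covariance, and $M$ is symmetric, then $\operatorname{Var}(z^TMz)\le8\operatorname{tr}M^2$. Hence $\operatorname{Var}|z-a|^2\le8\sigma^2$ for every log-concave $z$.

### 2.1 Linear convergence in every dimension

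A *ranking process* of length $n$ consists of a filtration $(\mathcal F_t)_{0\le t\le n}$ with $\mathcal F_0$ trivial, a random vector $w$, and $\mathcal F_t$-measurable points $x_t$, subject to three conditions. Here $\nu_t$ is the law of $w$ given $\mathcal F_t$.

- **(P1)** $\nu_t$ is log-concave.
- **(P2)** Given $\mathcal F_{t-1}$, the vectors $x_t$ and $w$ are independent, both with law $\nu_{t-1}$.
- **(P3)** For $i,j\le t$, the affine function $X_{ij}(z)=|x_i-z|^2-|x_j-z|^2$ is $\nu_t$-a.e. nonnegative or $\nu_t$-a.e. nonpositive.

BREDA on $f(x)=|x-w|^2$, with $w$ log-concave, is a ranking process, because $\nu_t$ is the prior conditioned on a polyhedron. Conditioning any ranking process on $\mathcal F_s$ and restarting the clock gives another one.

We write $a_t,\Sigma_t,V_t,\sigma_t,\rho_t$ for the quantities attached to $\nu_t$. We also write $\Delta_t=a_t-a_{t-1}$ and $y_t=|x_t-w|^2$. As $a_t$ is a martingale,
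$$V_s-E[V_t|\mathcal F_s]=E\big[|a_t-a_s|^2\big|\mathcal F_s\big]=\sum_{s<i\le t}E\big[|\Delta_i|^2\big|\mathcal F_s\big].\tag1$$

**Lemma 1.** *Let $z$ be log-concave, $x\in\mathbb R^d$, $r>0$ and $1\le j\le d$. Put $\beta_l^2=\lambda_l^2+\lambda_{l+j}^2+\lambda_{l+2j}^2+\cdots$. Then*
$$P(|z-x|\le r)\le \frac{Cr}{\sqrt V},\qquad P(|z-x|_\Sigma\le r)\le\frac{(Cr)^j}{\beta_1\cdots\beta_j}.$$

**Proof:** Work in an eigenbasis of $\Sigma$. With independent random signs $\epsilon_i$, define $Y\in\mathbb R^j$ by
$$Y_l=\sum_{i\equiv l \bmod j}\epsilon_i\sqrt{\lambda_i}\,(z-x)_i.$$
The average of $|Y|^2$ over the signs is $|z-x|_\Sigma^2$, so $P(|z-x|_\Sigma\le r)\le2P(|Y|\le2r)$. For fixed signs, $Y$ is log-concave with covariance $\operatorname{diag}(\beta_l^2)$. A ball of radius $2r$ has volume at most $(Cr/\sqrt j)^j$, and (F1) gives the second bound. For the first, take $j=1$ and omit the factors $\sqrt{\lambda_i}$. $\square$

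Since $E[y_t|\mathcal F_{t-1}]=2V_{t-1}$, lemma 1 gives, when $V_{t-1}>0$,
$$E\big[\,|\ln y_t-\ln V_{t-1}|\;\big|\,\mathcal F_{t-1}\big]\le C.\tag2$$

The next lemma finds a thin shell whose mass is not concentrated near any one point.

**Lemma 2.** *There is an absolute $c_1\in(0,1]$ such that every log-concave law $\nu$ admits a number $\varepsilon\in[c_1,1]$ and a Borel set $A$ with the following properties:*

- *on $A$, the function $|z-a|^2$ is at most $5V$ and varies by at most $\varepsilon\sigma$;*
- *for every $x$, we have $\nu\{z\in A:|z-x|_\Sigma\ge50\varepsilon\sigma\}\ge c_1$.*

**Proof:** We may assume $a=0$ and $V>0$. Put $\sigma'^2=\sigma^2-\lambda_1^2$. The first case below fixes an absolute constant $\eta\le1/2$.

Suppose $\sigma'\le\eta\sigma$. Let $z_1$ be the top eigencoordinate and $q=|z|^2-z_1^2$. Take $\varepsilon=10^{-4}$ and
$$A=\{\,1/10\le|z_1|/\sqrt{\lambda_1}\le1/10+\varepsilon,\quad|q-Eq|\le\varepsilon\sigma/4\,\}.$$
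The first property holds. By (F1) and (F3), each of the halves $A\cap\{\pm z_1>0\}$ has mass at least $\varepsilon/16-128\eta^2/\varepsilon^2$, which is at least $\varepsilon/32$ for small $\eta$. The two halves are at $\Sigma$-distance at least $\lambda_1/5>100\varepsilon\sigma$. A $\Sigma$-ball of radius $50\varepsilon\sigma$ therefore misses one of them.

Suppose $\sigma'>\eta\sigma$. By (F3), $|z|^2\in[V-4\sigma,V+4\sigma]$ with probability at least $1/2$. Some subinterval of length at most $\varepsilon\sigma$ thus has probability at least $\varepsilon/18$. Let $A$ be the corresponding shell. By lemma 1 with $j=2$, a $\Sigma$-ball of radius $50\varepsilon\sigma$ has mass at most $C\varepsilon^2\sigma/\sigma'\le C\varepsilon^2/\eta$. This is at most $\varepsilon/36$ for a small absolute $\varepsilon$. $\square$

**Theorem 1.** *There are absolute constants $k\in\mathbb N$ and $c_2>0$ such that, in every ranking process, whenever $s+k\le n$ and $V_s>0$,*
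$$P\Big(\max_{s<t\le s+k}|\Delta_t|^2\ge c_2\sigma_s^2/V_s\ \Big|\ \mathcal F_s\Big)\ge c_2.$$
*Consequently $E[V_{s+k}|\mathcal F_s]\le(1-c_2^2\rho_s^2)V_s\le(1-c_2^2/d)V_s$.*

**Proof:** Restart the clock at $s$, translate so that $a_0=0$, and write $\Sigma,V,\sigma$ for the values at time $0$. We will choose absolute constants $\delta$, $k$, $\theta$, in this order. Let $Q$ be the event that $|\Delta_t|\le\theta\sigma/\sqrt V$ for all $t\le k$, and put $p=1-P(Q)$. Let $\varepsilon_t,A_t$ be given by lemma 2 for $\nu_{t-1}$; its construction can be made measurably.

Call $t$ *ready* if $\sigma_{t-1}\ge\delta\sigma$, $V_{t-1}\le V/\delta$, and there are $i<t$ and $z\in A_t$ with
$$\big||x_i-a_{t-1}|^2-|z-a_{t-1}|^2\big|\le2\varepsilon_t\sigma_{t-1}.$$
This event is determined by $\mathcal F_{t-1}$.

*A ready time moves the mean.* With conditional probability at least $c_1$, we have $x_t\in A_t$ and
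$$S:=2|x_t-x_i|_{\Sigma_{t-1}}\ge100\varepsilon_t\sigma_{t-1}.$$
In that case $|X_{ti}(a_{t-1})|\le3\varepsilon_t\sigma_{t-1}\le S/32$ and $|x_t-x_i|\le5\sqrt{V_{t-1}}$.

Given $\mathcal F_{t-1}$ and $x_t$, the variable $X_{ti}(w)$ is log-concave with standard deviation $S$. By (P3), $|X_{ti}(a_t)|=E[\,|X_{ti}(w)|\,|\mathcal F_t]$. Markov's inequality and (F1) give, conditionally on $\mathcal F_{t-1}$ and $x_t$,
$$P(|X_{ti}(a_t)|\le S/16)\le2P(|X_{ti}(w)|\le S/8)\le1/2.$$
Outside this event, $2|x_t-x_i||\Delta_t|\ge S/32$, and hence $|\Delta_t|\ge c_1\delta^{3/2}\sigma/(4\sqrt V)$. If $\theta<c_1\delta^{3/2}/4$, we obtain for every $t\le k$
$$p\ge(c_1/2)\,P(t\text{ is ready}).\tag3$$

*Ready times are frequent.* Draw $t$ uniformly in $\{1,\dots,k\}$, and consider three events.

(a) $V_{t-1}\le V/\delta$. This fails with probability at most $\delta$.

(b) $E[\,|w|_\Sigma^2\,|\mathcal F_{t-1}]\ge2\delta\sigma^2$. This fails with probability at most $2P(|w|_\Sigma^2\le4\delta\sigma^2)\le C\sqrt\delta$, by lemma 1.

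(c) For some $i<t$, the numbers $|x_i|^2$ and $|x_t|^2$ lie in $I=[V-\sigma/\delta,V+\sigma/\delta]$ and differ by at most $c_1\delta\sigma$. To estimate this, cut $I$ into at most $3/(c_1\delta^2)$ bins of length at most $c_1\delta\sigma$. Each bin has at most one first visitor, and each $x_t$ has law $\nu_0$. By (F3), the event fails with probability at most $8\delta^2+3/(c_1\delta^2k)$.

Choose $\delta$ and then $k$ so that these failure probabilities sum to at most $c_1/2$. On $Q$ we have $|a_{t-1}|\le k\theta\sigma/\sqrt V$. On $Q$, for small $\theta$, the events (b) and (c) therefore give
$$\sigma\sigma_{t-1}\ge\operatorname{tr}(\Sigma\Sigma_{t-1})\ge2\delta\sigma^2-k^2\theta^2\sigma^2\ge\delta\sigma^2,$$
$$|X_{ti}(a_{t-1})|\le c_1\delta\sigma+6k\theta\sigma/\sqrt\delta\le2c_1\delta\sigma\le2\varepsilon_t\sigma_{t-1}.$$
If moreover (a) holds and $x_t\in A_t$, then $t$ is ready. As $P(x_t\in A_t)\ge c_1$, we get $P(t\text{ is ready})\ge c_1/2-p$. Equation 3 now yields $p\ge c_1^2/8$. The last claim of the theorem follows from equation 1. $\square$

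### 2.2 Each rank is worth half a logarithm of the dimension

Put $\ell_t=E\ln V_t$, which is nonincreasing, and let $B=\ell_0-\ell_n$ be the total progress. Suppose that $B$ is finite. The function $u-1-\ln u$ is nonnegative, and is bounded away from $0$ for $u\le1/2$. Applying it to $u=V_t/V_s$ and using equation 1, we get for $s\le t$
$$E\frac{|a_t-a_s|^2}{V_s}\le\ell_s-\ell_t,\qquad P(V_t<V_s/2)\le C(\ell_s-\ell_t).\tag4$$
By theorem 1, $c_2^2E\rho_s^2\le\ell_s-\ell_{s+k}$. Summing, and bounding the last $k$ terms by $1$, gives
$$\sum_{s<n}E\rho_s^2\le C(B+1).\tag5$$

**Theorem 2.** *For $d\ge d_0$, every ranking process of length $n$ with $V_0>0$ satisfies*
$$E\ln V_n\le\ln V_0-\frac nd\,(L-C\ln L)+CL.$$

**Proof:** We may assume $n\ge d$ and $B\le nL/d$, as otherwise there is nothing to prove. Draw $t$ uniformly in $\{1,\dots,n\}$. Call $i$ *recent* if $\max(1,t-d)\le i<t$. Put
$$\gamma_t=2L^4V_{t-1}/d,\qquad r_t=V_{t-1}/(L\sqrt d).$$

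*Step 1: with probability at least $1-C/L$, we have $y_t\le LV_{t-1}$, and $|y_t-y_i|\le\gamma_t$ for some recent $i$.*

The first inequality fails with probability at most $2/L$. For the second, cut time into $\lceil n/d\rceil$ blocks $(u,u']$ of length at most $d$. For one block put $b=\ell_u-\ell_{u'}$. For $t$ in this block, equation 2 and $E[V_{t-1}/V_u]\le1$ give
$$E|\ln(y_t/V_u)|\le C+b.$$
So $\ln(y_t/V_u)$ lies in $[-L(1+b),L(1+b)]$ except with probability $C/L$.

Cut this interval into at most $3(1+b)d/L^2$ bins of length at most $L^3/d$. The sum of $1+b$ over the blocks is at most $3nL/d$, so there are at most $9n/L$ bins in all. Each has at most one first visitor. For any later visitor $t$, some recent $i$ satisfies $|\ln y_t-\ln y_i|\le L^3/d$. Then $|y_t-y_i|\le2L^3y_t/d$, which proves the claim.

*Step 2: with probability at least $1-C/L$,*
$$|x_t-x_i|_{\Sigma_{t-1}}\ge r_t\quad\text{for all recent }i.\tag6$$

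Let $j=\lceil L\rceil$. By equation 5, $\rho_{t-1}^2\le1/(4j)$ except with probability $CL^2/d$. In that case the eigenvalues of $\Sigma_{t-1}$ satisfy
$$\sum_{m\ge j}\lambda_m\ge V_{t-1}-\sqrt j\,\sigma_{t-1}\ge V_{t-1}/2.$$
In lemma 1, each $\beta_l^2$ is then at least $\frac1j\sum_{m\ge j}\lambda_m^2\ge V_{t-1}^2/(4jd)$. By (P2), a given $i$ violates equation 6 with conditional probability at most $(C\sqrt j/L)^j\le d^{-2}$. There are at most $d$ recent indices, so a union bound concludes.

*Step 3: a potential.* Entropy alone does not control $V$, so we blur the posterior. Let $N_\tau$ be the centered gaussian law with covariance $\tau I$, and define
$$\Phi(\nu)=\min_{\tau\in2^{\mathbb Z}}\Big(h(\nu*N_\tau)+\ln\tau+\frac{V}{d^5\tau}\Big).$$
The entropy $h(\nu*N_\tau)$ is nondecreasing in $\tau$. It lies between $\frac d2\ln(2\pi e\tau)$ and $\frac d2\ln(2\pi e(\tau+V/d))$. Hence the minimum is attained at some $\tau\le2V/d^5$, and
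$$\big|\Phi(\nu)-(d/2+1)\ln V\big|\le CdL.\tag7$$

Let $\tau$ be the smallest minimizer for $\nu_{t-1}$, and use it as a competitor for $\nu_t$. We have $E[\nu_t|\mathcal F_{t-1}]=\nu_{t-1}$ and $E[V_t|\mathcal F_{t-1}]\le V_{t-1}$. The entropy of a mixture exceeds the mean entropy of its components by their mean Kullback–Leibler divergence from the mixture. Therefore
$$E\Phi(\nu_{t-1})-E\Phi(\nu_t)\ge E\,\mathrm{KL}(\nu_t*N_\tau\,\|\,\nu_{t-1}*N_\tau).\tag8$$

*Step 4: the divergence is large.* Sort $t$ and the recent indices by the value of $|x_i-a_t|$, breaking ties by index. By (P3), this order also sorts the $y_i$, almost surely. If equation 6 holds, let $S_t$ be the union of the slabs $\{|X_{ti}|\le2\gamma_t\}$ over the at most two neighbors $i$ of $t$ in this order. Otherwise let $S_t$ be empty. The set $S_t$ is determined by $\mathcal F_t$.

Under $\nu_{t-1}*N_\tau$, each of these functions $X_{ti}$ is log-concave with standard deviation at least $2r_t$. By (F1),
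$$(\nu_{t-1}*N_\tau)(S_t)\le4\gamma_t/r_t=8L^5/\sqrt d.$$

Let $Z$ be an independent standard gaussian vector. On the events of steps 1 and 2, some neighbor $i$ satisfies $|X_{ti}(w)|\le\gamma_t$, and hence $|x_t-x_i|\le3\sqrt{LV_{t-1}}$. If also $|Z|\le d$, replacing $w$ by $w+\sqrt\tau Z$ changes $X_{ti}$ by at most $9\sqrt L\,V_{t-1}d^{-3/2}\le\gamma_t$. Thus
$$E\,(\nu_t*N_\tau)(S_t)=P(w+\sqrt\tau Z\in S_t)\ge1-C/L.$$

For any laws $\mu,\mu'$ and any set $S$, we have $\mathrm{KL}(\mu\|\mu')\ge\mu(S)\ln(1/\mu'(S))-\ln2$. So the right side of equation 8, averaged over $t$, is at least $L/2-C\ln L$. Summing over $t$ and using equation 7,
$$(d/2+1)B+CdL\ge n(L/2-C\ln L).$$
This is the claim. $\square$

### 2.3 What happens when the shape of the fitness is unknown?

Call a prior on functions *log-concave* if $(f(u_1),\dots,f(u_m))$ is log-concave for all fixed points $u_1,\dots,u_m$. Here are two examples.

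- The quadratics $\frac12x^TAx-b^Tx$, with $A$ uniform on $\{\kappa^{-1}I\preceq A\preceq\kappa I\}$ and $b$ an independent gaussian vector.
- A gaussian process with $C^2$ paths, conditioned on $\kappa^{-1}I\preceq\nabla^2f\preceq\kappa I$, when this event has positive probability.

**Theorem 3.** *Consider a log-concave prior on $C^2(\mathbb R^d)$. Assume that, for some finite $\kappa$, almost surely $\kappa^{-1}I\preceq\nabla^2f\preceq\kappa I$ everywhere. Then BREDA satisfies, almost surely,*
$$\limsup_{n\to\infty}\frac1n\ln|x_n-w|\le-\frac{R_d}{2d},\qquad R_d=\max\big(c,\ \ln d-C\ln\ln(d+2)\big).$$
*The constants $c,C$ are absolute. In particular they do not depend on $\kappa$ or on the prior.*

**Proof:** We keep the notation $\nu_t,a_t,V_t$ for the posterior of $w$, which need not be log-concave any more. The posterior of $f$ is the prior conditioned on finitely many linear constraints, so it is log-concave. Taking limits of finite differences, the gradient and Hessian at a given point are jointly log-concave under it. In particular $|w|\le\kappa|\nabla f(0)|$ has finite moments.

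By theorems 1 and 2, for suitable constants in $R_d$, every ranking process of length $N$ satisfies
$$E\ln V_N\le\ln V_0-NR_d/d+K_d,\tag9$$
where $K_d$ depends only on $d$. We will show that late portions of the run, once rescaled, converge to ranking processes.

We use dominated convergence for conditional expectations [5, section 4.6]: if the $Y_s$ are uniformly bounded and $Y_s\to0$ a.s., then
$$E[Y_s|\mathcal F_s]\to0\quad\text{a.s.}\tag{10}$$

*Step 1: consistency.* Let $U$ belong to a countable base of open sets. On $\{w\in U\}$, the martingale $\nu_t(U)$ a.s. has a positive limit. By the conditional Borel–Cantelli lemma, $x_t\in U$ infinitely often on this event. So $w$ is a cluster point of $(x_t)$, and the best visited point converges to $w$. Hence $w$ is $\mathcal F_\infty$-measurable, and $V_t\to0$ a.s.

If some $V_s$ vanishes, then $x_n=w$ for all $n>s$. We work on the complementary event.

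*Step 2: rescaling.* Fix $N$ and put $H=\nabla^2f(w)$. For a time $s$ define
$$z=\frac{w-a_s}{\sqrt{V_s}},\qquad\xi_j=\frac{x_{s+j}-a_s}{\sqrt{V_s}},\qquad\Pi_j=\text{law of }(z,H)\text{ given }\mathcal F_{s+j}.$$
Let $Q_s$ be the law of $(z,\xi_1,\dots,\xi_N,\Pi_0,\dots,\Pi_N)$ given $\mathcal F_s$. The measures $\Pi_j$ carry the quadratic Wasserstein topology, for which variances are continuous.

We have $|w-a_s|\le\kappa|\nabla f(a_s)|\le\kappa^2|w-a_s|$, so (F2) gives $E[|z|^4|\mathcal F_s]\le C\kappa^8$. Under $Q_s$ each $\xi_j$ has the same law as $z$, and a set of measures with bounded fourth moment is relatively compact. The sequence $(Q_s)$ is therefore tight.

*Step 3: almost surely, every limit point $Q$ of $(Q_s)$ has the following properties, $Q$-a.s. for each $j$.*

(a) The image of $\Pi_j$ under $(z,H)\mapsto(-Hz,H)$ is log-concave.

(b) For $i,l\le j$, the function $D=|\xi_i-z|_H^2-|\xi_l-z|_H^2$ is $\Pi_j$-a.e. nonnegative or $\Pi_j$-a.e. nonpositive.

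(c) $\Pi_j=\mu_j\otimes\Lambda$, where the law $\Lambda$ of $H$ is deterministic and does not depend on $j$.

Let $\eta_s$ be the supremum of $\|\nabla^2f(x)-H\|$ over $|x-w|\le V_s^{1/4}$. By equation 10, $E[\eta_s|\mathcal F_s]\to0$ a.s. Given $\mathcal F_s$, the points $a_s,x_{s+1},\dots,x_{s+N}$ lie within $V_s^{1/4}$ of $w$, except with probability $(2N+1)\sqrt{V_s}$. By Taylor's formula, the three errors
$$\frac{\nabla f(a_s)}{\sqrt{V_s}}+Hz,\qquad\nabla^2f(a_s)-H,\qquad\frac{2(f(x_{s+i})-f(w))}{V_s}-|\xi_i-z|_H^2$$
a.s. tend to $0$ in conditional probability given $\mathcal F_s$.

The pair $(\nabla f(a_s)/\sqrt{V_s},\nabla^2f(a_s))$ is log-concave given $\mathcal F_{s+j}$. So the bounded-Lipschitz distance from the image in (a) to the closed set of log-concave laws tends to $0$ in $Q_s$-probability. This distance is continuous in $\Pi_j$, which proves (a).

The sign of $f(x_{s+i})-f(x_{s+l})$ is $\mathcal F_{s+j}$-measurable. So the continuous functional
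$$\min\Big(\int\min(D^+,1)\,d\Pi_j,\ \int\min(D^-,1)\,d\Pi_j\Big)$$
tends to $0$ in $Q_s$-probability. This proves (b).

For (c), take bounded continuous $\varphi,\psi$ in countable determining families. Put $Y_s=E[\varphi(H)|\mathcal F_\infty]-E[\varphi(H)|\mathcal F_s]$. Since $z$ is $\mathcal F_\infty$-measurable,
$$\int\varphi(H)\psi(z)\,d\Pi_j-\int\varphi(H)\,d\Pi_0\int\psi(z)\,d\Pi_j=E[Y_s\psi(z)|\mathcal F_{s+j}].$$
By martingale convergence and equation 10, $E[\,|Y_s|\,|\mathcal F_s]\to0$ a.s. The left side therefore vanishes under $Q$. Finally $\Pi_0$ is deterministic under each $Q_s$, hence under $Q$. This proves (c).

*Step 4: the limit is a ranking process.* Under $Q$, use the filtration generated by $(\xi_i,\Pi_i)_{i\le j}$. For bounded continuous test functions, the identity
$$E\big[\chi(\xi_{\le j},\Pi_{\le j})\,\psi(z)\,\psi'(\xi_{j+1})\big]=E\Big[\chi(\xi_{\le j},\Pi_{\le j})\int\psi(z)\,d\Pi_j\int\psi'(z)\,d\Pi_j\Big]$$
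holds under $Q_s$, with $\psi'=1$ when $j=N$. It passes to the limit. Thus $\mu_j$ is the conditional law of $z$, and (P2) holds.

Condition the law in (a) on $\|H-H_0\|\le\varepsilon$, where $H_0$ is in the support of $\Lambda$, and let $\varepsilon\to0$. By (c), the image of $\mu_j$ under $-H_0$ is log-concave. This gives (P1).

Integrating (b) against $\Lambda$ gives (P3) for the norm $|\cdot|_{\bar H}$, where $\bar H$ is the mean of $\Lambda$. After the change of variables $\bar H^{1/2}$, we have a ranking process. This change multiplies variances by a factor in $[\kappa^{-1},\kappa]$, and $V(\mu_0)=1$. By equation 9,
$$E_Q\ln V(\mu_N)\le-NR_d/d+K_d+2\ln\kappa=:-b_N.$$

*Step 5: conclusion.* Put $Z_s=\max(\ln(V_{s+N}/V_s),-s^{1/4})$, with $Z_s=0$ if $V_s=0$. As $E[V_{s+N}|\mathcal F_s]\le V_s$, the positive parts have bounded conditional second moments. Along a subsequence with $Q_s\to Q$, it follows that for every $M$
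$$\limsup E[Z_s|\mathcal F_s]\le E_Q\max(\ln V(\mu_N),-M).$$
Letting $M\to\infty$ and using tightness, we get $\limsup_sE[Z_s|\mathcal F_s]\le-b_N$ a.s.

Since $\sum_iEZ_{iN}^2/i^2<\infty$, the strong law for martingale differences gives
$$\limsup_{i\to\infty}\frac1i\ln V_{iN}\le-b_N\quad\text{a.s.}$$
For $iN<n\le(i+1)N$ we have $E[\,|x_n-w|^2|\mathcal F_{iN}]\le2V_{iN}$. By Borel–Cantelli, $|x_n-w|^2\le n^2V_{iN}$ for all large $n$. Hence $\limsup\frac1n\ln|x_n-w|\le-b_N/(2N)$. Letting $N\to\infty$ removes $K_d$ and $\kappa$. $\square$

**Remark:** The proof does not show that the Hessian is learnt, and ranks cannot reveal a multiplicative constant in $f$. It shows that whatever is never learnt about the Hessian becomes independent of the position of the optimum, and then no longer matters.

## 3 Exact results on the sphere function

In this section $f(x)=|x-w|^2$, and the prior $\nu_0$ has a log-concave density on $\mathbb R^d$. Put
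$$\alpha=\ln(2\pi eV_0/d)-2h(\nu_0)/d\ \ge0.$$
For the uniform law on a ball or a cube, $\alpha$ is bounded by an absolute constant.

Consider any comparison-based algorithm with random seed $U$. Let $\pi(t)$ be the position of $y_t$ when $y_1,\dots,y_n$ are sorted in decreasing order, ties being broken by index. Almost surely ties only occur between equal points, so the run is a function of $(U,\pi)$. Conditioning on $(U,\pi)$ lowers the entropy of $w$ by at most the Shannon entropy $\operatorname{Ent}(\pi)$. Since $h(\nu_n)\le\frac d2\ln(2\pi eV_n/d)$,
$$B=\ln V_0-E\ln V_n\le\alpha+\frac2d\operatorname{Ent}(\pi).\tag{11}$$

### 3.1 The constant 1/2 is exact

**Theorem 4.** *For $d\ge d_0$ and $n\ge(1+\alpha)d$, BREDA satisfies*
$$\Big|\,E\ln\frac{|x_{n+1}-w|}{\sqrt{V_0}}+\frac{n\ln d}{2d}\,\Big|\le C\Big(\frac{n\ln\ln d}{d}+\ln d\Big).$$

**Proof:** By equation 2, theorem 2 and equation 11, it suffices to show
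$$\operatorname{Ent}(\pi)\le n(L/2+C\ln L).\tag{12}$$
As in adaptive sorting, we describe $\pi$ through a few monotone subsequences.

*Step 1: displacements.* Let $s<t$ and $q=(1-c_2^2/d)^{\lfloor(t-s)/k\rfloor}$. By theorem 1, $E[y_t|\mathcal F_{s-1}]\le2qV_{s-1}$. Compare both $y_s$ and $y_t$ with $q^{2/3}V_{s-1}$. Lemma 1 and Markov's inequality give $P(y_t>y_s)\le Cq^{1/3}$. The expected number of inversions of $\pi$ is therefore at most $Cdn$, and so
$$E\sum_t|\pi(t)-t|\le Cdn.$$

*Step 2: a code.* Let $T\ge1$. Let $\mathcal B$ be a random set of times such that $y_t<y_s$ whenever $s,t\notin\mathcal B$ and $t\ge s+T$. Then $\pi$ is determined by three things:

- the set $\mathcal B$;
- the displacements $\pi(t)-t$ for $t\in\mathcal B$;
- for each remaining position, the residue modulo $T$ of the time that occupies it.

Give such a description the weight
$$2^{-n}\,T^{-(n-|\mathcal B|)}\prod_{t\in\mathcal B}\frac1{3(1+|\pi(t)-t|)^2}.$$
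The weights sum to at most $1$. Gibbs' inequality, the bound $\ln(1+u)\le L+u/d$, and step 1 give
$$\operatorname{Ent}(\pi)\le n\ln T+2L\,E|\mathcal B|+Cn.\tag{13}$$
Taking $T=1$ and all times in $\mathcal B$, equation 11 yields the preliminary bound
$$B\le CnL/d.\tag{14}$$

*Step 3: good times.* Now take $T=\lceil L^5\sqrt d\rceil$ and $\omega=L^2/\sqrt d$. Call $s$ *good* if
$$|y_{s+1}-2V_s|\le\omega V_s\qquad\text{and}\qquad\sup_{t\ge s+T}V_t\le(1-2\omega)V_s.$$
If $s$ and $t\ge s+T$ are both good, then $y_{t+1}<y_{s+1}$. We may thus let $\mathcal B$ consist of the times $s+1$ with $s$ not good. By equation 13, it remains to prove $E|\mathcal B|\le Cn/L$.

As $T+k\le n/L$, we can ignore the last $T+k$ times. Draw $s$ uniformly in $\{0,\dots,n-T-k\}$ and $j$ uniformly in $\{0,\dots,T-1\}$. Equations 5 and 14 give $E\rho_s^2+E\rho_{s+j}^2\le CL/d$. By (F3) applied to $x_{s+1}-w$, the first condition of goodness fails with probability at most $32E\rho_s^2/\omega^2\le C/L^3$.

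For $t\ge s$, the process $V_t+|a_t-a_s|^2=E[\,|w-a_s|^2|\mathcal F_t]$ is a martingale. By (F3), its variance given $\mathcal F_s$ is at most $8\sigma_s^2$. Consider the event
$$G_s=\Big\{\sup_{t\ge s}\big(V_t+|a_t-a_s|^2\big)\le(1+\omega)V_s\Big\}.$$
By Doob's inequality, $G_s$ and $G_{s+j}$ both hold except with probability $C/L^3$. If in addition $|a_{s+j}-a_s|^2>5\omega V_s$, then
$$V_t\le(1+\omega)(1-4\omega)V_s\le(1-2\omega)V_s\quad\text{for all }t\ge s+T.$$
By equations 4 and 14, $P(V_{s+j}<V_s/2)\le CTL/d\le C/L$. So it suffices to show $P(J_{s+j})\le C/L$, where
$$J_t=\{|a_t-a_s|\le r,\ V_t\ge V_s/2\},\qquad r^2=5\omega V_s.$$

*Step 4: the mean does not linger.* Put $u_t=a_t-a_s$, $\phi(u)=\sqrt{r^2+|u|^2}$, and
$$D_t=\phi(u_t)-\phi(u_{t-1})-\langle\nabla\phi(u_{t-1}),\Delta_t\rangle\ \ge0.$$
Let $\eta^2=c_2V_s/(2d)$, so that $k\eta\le r$. The function $\phi$ is convex, with Hessian at least $(c/r)I$ on the ball of radius $3r$. Hence $D_t\ge c\eta^2/r$ whenever $|u_{t-1}|\le2r$ and $|\Delta_t|\ge\eta$.

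On $J_t$, theorem 1 provides, with conditional probability at least $c_2$, a first time $t'\in(t,t+k]$ with $|\Delta_{t'}|\ge\eta$. At that time $|u_{t'-1}|\le r+k\eta\le2r$. Summing over $t$, for fixed $s$,
$$\frac{cV_s}{dr}\sum_{j<T}P(J_{s+j}|\mathcal F_s)\le k\sum_{s<t\le s+T+k}E[D_t|\mathcal F_s]\le k\,E\big[\,|u_{s+T+k}|\,\big|\mathcal F_s\big].$$
Divide by $\sqrt{V_s}$, take expectations, and average over $s$. The Cauchy–Schwarz inequality and equations 4 and 14 give
$$P(J_{s+j})\le\frac{Cd\sqrt\omega}{T}\sqrt{\frac{TL}{d}}\le\frac CL.$$
This proves equation 12. $\square$

### 3.2 Comparison with the optimal algorithm

Let $w$ be uniform in the unit ball, and let $e_n=E\ln|x_{n+1}-w|$ for BREDA. Let $e_n^*$ be the infimum of $E\ln|\hat x-w|$ over all comparison-based algorithms, randomized or not, that output $\hat x$ after $n$ evaluations. This is the value of Bellman's problem for the log-distance, which is the quantity plotted in [7].

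**Corollary: planning gains a factor two.** *Suppose that $d\to\infty$, $n/d\to\infty$ and $\ln n/\ln d\to1$. Then*
$$e_n^*\sim-\frac{n\ln d}{d},\qquad e_n\sim-\frac{n\ln d}{2d}.$$
*If the last assumption is replaced by $n\le d^p$ for a fixed $p$, then $\liminf e_n/e_n^*\ge1/(2p)$.*

**Proof:** Theorem 4 gives the estimate of $e_n$. For any algorithm, the posterior given $(U,\pi)$ is log-concave. Lemma 1 and equation 11, with $\operatorname{Ent}(\pi)\le\ln n!$, give
$$e_n^*\ge-(n/d)\ln n-C.$$
It remains to exhibit an algorithm with rate $(1-o(1))L/d$.

Suppose that $w$ is known to lie in a cube, rescaled to $[-1,1]^d$. Let $v_1,\dots,v_d$ be the coordinate vectors and $M=\lceil d/L\rceil$. Subtract the constant $|w|^2$ from all fitness values. One round has three parts.

- Comparing $(u+1)v_1$ with $(u-1)v_1$ compares $w_1$ with $u$. By bisection, $O(L)$ evaluations give $\hat w_1\in[-1,1]$ within $1/M$ of $w_1$.
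- For $0\le l\le M$, evaluate $b_lv_1$, where $b_l\in(0,5]$ solves $b_l^2-2b_l\hat w_1=3+12l/M$. Its value is within $10/M$ of $3+12l/M$.
- Evaluate the points $3v_i$, whose values are $9-6w_i\in[3,15]$. Their ranks among the points $b_lv_1$ locate every $w_i$ within $C/M$.

A round uses $d(1+O(1/L))$ evaluations and divides the side of the cube by $M/C$. Repeating it gives $e_n^*\le-(n/d)(L-C\ln L)+CL$. $\square$

## 4 Conclusion

In [7], BREDA was supported by one-step arguments and by experiments on the sphere. The results above describe its behavior over many steps.

- BREDA converges linearly for every log-concave prior on smooth strongly convex fitnesses, including infinite-dimensional priors. The guaranteed asymptotic rate is not affected by the conditioning.
- The limit $O(1/d)$ per comparison does not constrain it per evaluation. On the sphere it gains $(1+o(1))\ln(d)/(2d)$ per evaluation, with no step size or population size to tune.
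- On the sphere with the uniform prior, it is within a constant factor of optimal for polynomial budgets $n\gg d$. The factor is two for nearly linear budgets.

These results count evaluations only, and assume that the fitness is drawn from the prior. The constants in the $O(\ln\ln d)$ terms are not explicit, so the formulas do not predict speeds in small dimension.

Open questions include (i) a bound on the transient in theorem 3, (ii) a converse like theorem 4 for general priors under which the optimum has a density, and (iii) the exact rate of the intra-class-variance rule of [7] for generations of $\lambda$ points.
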